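# Universally Consistent Online Learning with Reference Functions Chosen in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke (2022) showed that, under a mild condition on the inputs and none on the responses, an online learner can compete with every fixed measurable function, and that ergodicity plays no role. We ask when the function may instead be selected from a class $\mathcal F$ after the data are seen. For binary classification with stationary inputs, we show that one rule, knowing neither $\mathcal F$ nor the process, attains the optimal asymptotic regret for every $\mathcal F$, and we characterize the classes for which this regret vanishes. Under Hanneke's more general condition, ergodicity becomes decisive. With it, every separable Glivenko–Cantelli class is learnable. Without it, a separable class is learnable if and only if all its members are constant on the cells of one countable partition. We also determine the limiting minimax regret when only the marginal law of the inputs is fixed.

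**Keywords:** statistical learning theory, universal consistency, online learning, stationary processes, non-ergodic processes, Littlestone dimension

## 1 Introduction

In online classification, a learner sees an input $X_t$, predicts a label $\hat Y_t$, and is then told the response $Y_t$. Its regret is the number of its mistakes minus the number made by a reference function.

There are two established ways to make the regret sublinear. The first allows arbitrary data and takes as reference the best member of a class $\mathcal F$ in hindsight. This requires finite Littlestone dimension (Littlestone, 1988; Ben-David, Pál, and Shalev-Shwartz, 2009). The second restricts the data and allows any measurable reference function $f_0$, fixed in advance.

Hanneke (2022) showed that the second approach needs no restriction on the responses. It suffices that the inputs satisfy a continuity condition (Condition 1 below), which holds for all stationary processes, ergodic or not. There is an asymmetry in that result. The responses may depend on the entire realization, but the reference function may not, since the exceptional null event and the speed of convergence depend on $f_0$.

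This work asks when the asymmetry can be removed: *for which classes $\mathcal F$ may the reference function be chosen in hindsight?* We find that stationarity and Condition 1, which give the same guarantee for fixed reference functions, lead to very different answers.

Under stationarity, knowing $\mathcal F$ has no asymptotic value, as a single rule is optimal for all classes at once. The only obstruction to vanishing regret is a stationary process whose labels are fair coin flips and are nevertheless realizable by $\mathcal F$.

Under Condition 1, even thresholds are unlearnable, although they become learnable once ergodicity is added. We characterize the learnable separable classes in both cases. For general classes we identify a governing quantity: the mass of the inputs that cannot be covered by sets on which $\mathcal F$ has finite Littlestone dimension.

Our learning rules apply exponential weights to countably many experts. The lower bounds convert Littlestone trees into processes with prescribed statistical regularity, using martingale convergence in one case and multi-marginal transport duality in another.

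## 2 Formal Setup and Main Results

Let $\mathcal X$ be a Polish space. Labels lie in $\{0,1\}$, and we use the 0–1 loss. A *class* is a nonempty family $\mathcal F=\{f_\theta:\theta\in\Theta\}$ of binary functions, where $\Theta$ is Polish and $(\theta,x)\mapsto f_\theta(x)$ is Borel. It is *separable* if it has a countable subset that is dense under pointwise convergence.

Write $\mathcal F|_{x_{1:n}}=\{(f(x_t))_{t\le n}:f\in\mathcal F\}$. A labeled sequence is *realizable* if each finite part of it agrees with some $f\in\mathcal F$. Realizability defines analytic sets, so we work with completed measures.

Let $D_N$ be the set of binary strings of length less than $N$. A tree $(x_v)_{v\in D_N}$ is *shattered* if, for each $y\in\{0,1\}^N$, some $f\in\mathcal F$ has $f(x_{y_{1:j-1}})=y_j$ for all $j\le N$. The Littlestone dimension $\operatorname{Ldim}(\mathcal F|_B)$ is the supremum of the depths $N$ of shattered trees with all their points in $B$.

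A *rule* $g$ predicts $\hat Y_t$ as a universally measurable function of $X_{1:t}$, $Y_{1:t-1}$, and an independent random seed. Let $L_n(g)$ count its mistakes in the first $n$ rounds, and put
$$L_n(\mathcal F)=\min_{f\in\mathcal F}\sum_{t=1}^n\mathbf 1[f(X_t)\ne Y_t],\qquad R_n(g)=\frac{L_n(g)-L_n(\mathcal F)}n .$$
Given an input process $\mathbb X=(X_t)_{t\ge1}$, the response process $\mathbb Y$ may have any joint law with $\mathbb X$. The rule is *$\mathcal F$-consistent under $\mathbb X$* if $\limsup_n R_n(g)\le0$ almost surely for every $\mathbb Y$. It is *$\mathcal F$-consistent in mean* if $\limsup_n\mathbb E R_n(g)\le0$ for every $\mathbb Y$, which is a weaker requirement by Fatou's lemma.

Let $\hat\mu_{\mathbb X}(A)=\limsup_n\frac1n\sum_{t\le n}\mathbf 1_A(X_t)$. We call $\mathbb X$ *frequency-ergodic* if $\hat\mu_{\mathbb X}(A)$ is almost surely constant for each Borel $A$. The following conditions are due to Hanneke (2021).

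**Condition 1.** For all Borel sets $A_k\downarrow\emptyset$, we have $\mathbb E\,\hat\mu_{\mathbb X}(A_k)\to0$.

**Condition 2.** For each countable family of disjoint Borel sets, the number of them visited by $X_{1:n}$ is $o(n)$ almost surely. The *weak* form asks only that its expectation be $o(n)$.

Stationarity implies Condition 1, which implies Condition 2.

Suppose $\mathbb X$ is stationary. A *joining* is a two-sided stationary process $(X_t,Y_t,Z_t)_{t\in\mathbb Z}$, with $Y_t,Z_t$ binary, such that $(X_t)_{t\ge1}$ has the law of $\mathbb X$ and $(X_t,Z_t)_t$ is almost surely realizable. Its Bayes risk is $b=\mathbb E\min_y\mathbb P(Y_0=y\mid X_{\le0},Y_{<0})$. Define
$$V(\mathbb X,\mathcal F)=\sup_{\text{joinings}}\big(b-\mathbb P(Y_0\ne Z_0)\big).$$

**Theorem 1.** *There is a Borel rule $\hat f$ such that, for every class $\mathcal F$, every stationary $\mathbb X$, and every rule $g$,*
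$$\sup_{\mathbb Y}\mathbb E\Big[\big(\limsup_n R_n(\hat f)\big)_+\Big]=V(\mathbb X,\mathcal F)\le\sup_{\mathbb Y}\inf_n\mathbb E R_n(g).$$
*In particular, if any rule is $\mathcal F$-consistent in mean under $\mathbb X$, then $\hat f$ is $\mathcal F$-consistent under $\mathbb X$.*

Say that a process has *fair labels* if each $Y_t$ is uniform on $\{0,1\}$ and independent of $(X_{\le t},Y_{<t})$. The error indicators of any rule are then independent fair bits, so $L_n(g)/n\to1/2$ almost surely. Say that $\mathcal F$ *shatters a stationary process* if some stationary $(\mathbb X,\mathbb Y)$ with fair labels is almost surely realizable.

**Theorem 2.** *If $\mathcal F$ shatters no stationary process, then $\hat f$ is $\mathcal F$-consistent under every stationary $\mathbb X$. Otherwise, there is a stationary process on which every rule has $R_n\to1/2$ almost surely.*

For example, a class with no infinite Littlestone tree admits a rule making finitely many mistakes on each realizable sequence (Bousquet et al., 2021, Section 3). It therefore shatters no stationary process. Thus $\hat f$ competes with every such class without being told which one is intended.

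We now pass from stationarity to Condition 1. Recall that a class is *universal Glivenko–Cantelli* if its empirical averages converge uniformly to their means, almost surely, under every i.i.d. process. Separable VC classes are examples.

**Theorem 3.** *Let $\mathcal F$ be separable.*

*(a) If $\mathcal F$ is universal Glivenko–Cantelli, then $\hat f$ is $\mathcal F$-consistent under every stationary process, and under every frequency-ergodic process satisfying Condition 1. Otherwise, some i.i.d. process admits no $\mathcal F$-consistent rule.*

*(b) If there is a countable Borel partition on whose cells all members of $\mathcal F$ are constant, then $\hat f$ is $\mathcal F$-consistent under every process satisfying Condition 1. Otherwise, for each $\varepsilon>0$ there is a process $(\mathbb X,\mathbb Y)$, with $\mathbb X$ satisfying Condition 1, on which every rule has $\limsup_n R_n\ge\frac12-\varepsilon$ almost surely. In this process, the relative frequency of each Borel set converges almost surely.*

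For a general class $\mathcal F$ and a Borel probability measure $\mu$, define
$$\kappa(\mu)=\inf\{\mu(\mathcal X\setminus B): B\text{ Borel},\ \operatorname{Ldim}(\mathcal F|_B)<\infty\}.$$
For thresholds on the line, $\kappa(\mu)$ is the non-atomic mass of $\mu$.

**Theorem 4.** *For every class $\mathcal F$ there is a rule $\hat g$, depending only on $\mathcal F$, with the following properties.*

*(a) Let $\rho_n(g,\mu)$ be the supremum of $\mathbb E R_n(g)$ over all $(\mathbb X,\mathbb Y)$ in which every $X_t$ has law $\mu$. For every $\mu$,*
$$\lim_{n\to\infty}\rho_n(\hat g,\mu)=\inf_n\inf_g\rho_n(g,\mu)=\frac{\kappa(\mu)}2 .$$
*The same holds if the supremum is restricted to stationary $(\mathbb X,\mathbb Y)$.*

*(b) If $\kappa(\mu)=0$ for all $\mu$, then $\hat g$ is $\mathcal F$-consistent under Condition 2, and $\mathcal F$-consistent in mean under its weak form. Otherwise, there is a process whose inputs satisfy the weak form and on which every rule has $\limsup_n\mathbb E R_n=1/2$.*

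Finally, separability cannot be dropped from Theorem 3(a), and stationarity cannot be weakened to Condition 1 in Theorem 1.

**Proposition 5.** *(a) Some class of VC dimension one shatters a stationary process.*

*(b) Let $\mathcal X=\{0,1\}^{\mathbb N}\times\{0,1\}^{\mathbb N}$. For every rule there are a class $\mathcal F$ of Littlestone dimension one and a process satisfying Condition 1 under which the rule is not $\mathcal F$-consistent.*

**Relation to prior results.** For fixed reference functions, Blanchard (2022) showed that the two forms of Condition 2 characterize strong and weak universal online learning. Blanchard and Jaillet (2023) extended Hanneke's theorem on arbitrary binary responses to Condition 2. Hanneke and Wang (2024) treat general concept classes, but their reference labels come from a non-random function. In their setting, every process admits a consistent learner for a VC class, in contrast to Theorem 3(b) and Proposition 5(a).

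Voitovych et al. (2026) observe that arbitrary dependence of the labels on the inputs restores the Littlestone lower bound, even when the input law is known. Our lower bounds must in addition respect stationarity, Condition 1, or a prescribed marginal. Blanchard and Kpotufe (2025) and Blanchard, Shetty, and Rakhlin (2026) study regret in hindsight when each input is drawn from a distribution that the adversary selects from a given family. Our assumptions do not restrict these conditional distributions.

The positive results closest to ours are the uniform ergodic theorems of Adams and Nobel (2010) and van Handel (2013). Theorem 3(a) is a short consequence of the latter, included for comparison with part (b). Theorems 1 and 2 require neither uniform convergence nor separability. The rule $\hat f$ is essentially that of Györfi, Lugosi, and Morvai (1999), who analyzed it for jointly stationary ergodic data. What is new is its optimality for every class.

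## 3 Proofs of the Theorems

Fix refining finite Borel partitions $\mathcal P_1,\mathcal P_2,\ldots$ that generate the Borel sets of $\mathcal X$. Let $\mathcal A$ be the countable algebra they generate. We begin with three tools from the literature.

A *forecaster* deterministically outputs $p_t\in[0,1]$ and has loss $\bar L_n=\sum_{t\le n}|p_t-y_t|$. It becomes a rule by predicting $1$ with probability $p_t$, using independent coins. Then $L_n-\bar L_n$ has mean zero and is $o(n)$ almost surely, by Hoeffding's inequality and the Borel–Cantelli lemma.

**Lemma 6.** *Given countably many forecasters $e$, with weights $\pi(e)>0$ summing to one, there is a forecaster such that, on every sequence, for every $e$ and all $n,j\ge1$,*
$$\bar L_n\le\bar L_n(e)+j\ln\frac1{\pi(e)}+\frac nj+4(j+1)\sqrt n .$$

*Proof.* Exponential weights with prior $\pi$ and rate $\eta$ has regret at most $\eta^{-1}\ln(1/\pi(e))+\eta n/8$ (Cesa-Bianchi and Lugosi, 2006, Chapter 2). Run one copy for each rate $1/j$. Combine the copies by exponential weights with prior $2^{-j}$, restarted on each epoch $[2^i,2^{i+1})$ with rate $2^{-i/2}$. Relative to copy $j$, this costs at most $(j+1)2^{i/2}$ in epoch $i$. Summing over the epochs gives the bound. ∎

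**Lemma 7** (van Handel, 2013, Theorem 1.3 and Corollary 1.4, for binary functions). *For a separable class, the following are equivalent.*

1. *$\mathcal F$ is universal Glivenko–Cantelli.*
2. *For every $\mu$ and $\delta>0$, there are finitely many pairs of binary Borel functions $l_i\le u_i$, with $\mu(l_i\ne u_i)\le\delta$, such that each $f\in\mathcal F$ satisfies $l_i\le f\le u_i$ for some $i$.*
3. *There are no $f_1,f_2,\ldots\in\mathcal F$ for which $x\mapsto(f_i(x))_i$ maps onto $\{0,1\}^{\mathbb N}$.*
4. *Under every stationary process, the averages $\frac1n\sum_{t\le n}f(X_t)$ almost surely converge uniformly over $f\in\mathcal F$.*

**Lemma 8** (Kellerer, 1984; Beiglböck et al., 2009, Proposition 2.1; in this form, Beiglböck and Griessler, 2014, Lemma 3.1). *Let $\nu$ be a nonzero finite Borel measure on $\mathcal X$, and let $T\subseteq\mathcal X^l$ be analytic. Either there is a $\nu$-null set containing some coordinate of each point of $T$, or there is a nonzero measure concentrated on $T$ whose marginals are all at most $\nu$.*

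We also use two facts from Kechris (1995, Theorems 18.1 and 29.1). A Borel map between Polish spaces has a universally measurable right inverse on its image. An uncountable analytic set contains a Cantor set.

### 3.1 Proof of Theorem 1

An *expert of order $m$* predicts, at each time $t\ge m$, a fixed binary function of $Y_{t-m+1:t-1}$ and the $\mathcal P_m$-cells of $X_{t-m+1:t}$. Before time $m$ it predicts $0$. Enumerate the experts of all orders as $e_1,e_2,\ldots$.

Hanneke (2021, Lemma 24) provides a countable set $\tilde{\mathcal F}$ of Borel functions such that $\inf_{\tilde f\in\tilde{\mathcal F}}\mathbb E\,\hat\mu_{\mathbb X}(\tilde f\ne f_0)=0$ for every Borel $f_0$ and every $\mathbb X$ satisfying Condition 1. Define $\hat f$ by applying Lemma 6 to $\{e_1,e_2,\ldots\}\cup\tilde{\mathcal F}$, with any positive weights. The experts in $\tilde{\mathcal F}$ give the guarantee of Hanneke (2022): under Condition 1, for each Borel $f_0$,
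$$\limsup_n\frac{L_n(\hat f)-L_n(f_0)}n\le0\quad\text{a.s.}\tag{1}$$
The other experts give, almost surely,
$$\limsup_n R_n(\hat f)\le U:=\inf_k\limsup_n\min_{i\le k}R_n(e_i).\tag{2}$$

**Lower bound.** Under a joining, any rule errs in each round with probability at least $b$. Also $L_n(\mathcal F)\le\sum_{t\le n}\mathbf 1[Y_t\ne Z_t]$. Hence $\mathbb E R_n(g)\ge b-\mathbb P(Y_0\ne Z_0)$ for all $n$. This proves the inequality in the theorem. With $g=\hat f$ and Fatou's lemma, it also proves one direction of the equality.

**Upper bound.** By (2), it remains to prove $\mathbb E U_+\le V$ for every $\mathbb Y$. It suffices to prove $\mathbb E U\le V$ for every $\mathbb Y$. Indeed, on the event $\{U\le0\}$ we may replace all responses by $f(X_t)$, for a fixed $f\in\mathcal F$. The value of $U$ for the new response process is at least $U_+$.

Fix $\mathbb Y$. Let $n_k$ be the least $n\ge k$ with $\min_{i\le k}R_n(e_i)\ge U-1/k$. Let $Z^k_{1:n_k}$ be the lexicographically first element of $\mathcal F|_{X_{1:n_k}}$ attaining $L_{n_k}(\mathcal F)$, and extend it by zeros. Given the data, draw $\tau_k$ uniformly from $\{0,\ldots,n_k-1\}$. Let $Q_k$ be the unconditional law of
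$$(X_{\tau_k+t},\,Y_{\tau_k+t},\,Z^k_{\tau_k+t})_{t\ge1}.$$

Let $P_m$ be the law of $X_{1:m}$. Since $n_k\to\infty$, Birkhoff's theorem and bounded convergence give
$$Q_k(X_{1:m}\in A)=\mathbb E\Big[\frac1{n_k}\sum_{s=0}^{n_k-1}\mathbf 1_A(X_{s+1:s+m})\Big]\longrightarrow P_m(A)\tag{3}$$
for every universally measurable $A\subseteq\mathcal X^m$.

Pass to a subsequence along which $Q_k(X_{1:m}\in A,\ (Y,Z)_{1:m}=u)$ converges for all $m$, all $u$, and all $A$ in a countable generating algebra of $\mathcal X^m$. Every universally measurable $A$ can be approximated in $P_m$-measure by members of that algebra. Applying (3) to the symmetric differences shows that convergence holds for all such $A$.

Each limit is finitely additive in $A$ and bounded by $P_m$, so it is countably additive. The limits are consistent in $m$. They are shift invariant, because one shift changes any $Q_k$-probability by at most $1/k$. By Kolmogorov's theorem, they define a two-sided stationary law $Q$. Since
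$$Q_k\big(Z_{1:m}\in\mathcal F|_{X_{1:m}}\big)\ge1-m/k,$$
the law $Q$ is a joining.

If $e_i$ has order $m$ and $k\ge i$, the choice of $n_k$ gives
$$Q_k(e_i\text{ errs at time }m)-Q_k(Y_1\ne Z_1)\ \ge\ \mathbb E R_{n_k}(e_i)-\frac mk\ \ge\ \mathbb E U-\frac{m+1}k .$$
Thus, under $Q$, every expert has error probability at least $Q(Y_0\ne Z_0)+\mathbb E U$. By martingale convergence, the least error probability among experts of order $m$ tends to the Bayes risk $b$ of $Q$. Therefore $\mathbb E U\le b-Q(Y_0\ne Z_0)\le V$.

For the last assertion, a rule that is consistent in mean forces $V\le0$. The equality then shows that $\hat f$ is $\mathcal F$-consistent. ∎

### 3.2 Proof of Theorem 2

The second assertion follows from the definitions. For the first, suppose $\hat f$ fails under some stationary $\mathbb X$. Theorem 1 gives a joining with $b>\mathbb P(Y_0\ne Z_0)$. Put
$$p_t(z)=\mathbb P(Z_t=z\mid X_{\le t},Z_{<t}),\qquad q_t=\min_z p_t(z).$$

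We first show that $\mathbb E q_0>0$. Suppose not. By stationarity and martingale convergence, the conditional entropies $c_t=H(Z_t\mid X_{1:t},Z_{1:t-1})$ tend to zero. Let
$$a_t=H(Z_{1:t}\mid X_{1:t},Y_{1:t}),\qquad I_t=I(Y_t;Z_{1:t}\mid X_{1:t},Y_{1:t-1}),$$
with $a_0=0$. Then
$$I_t+a_t=H(Z_{1:t}\mid X_{1:t},Y_{1:t-1})\le a_{t-1}+c_t .$$
Summing gives $\sum_{t\le n}I_t=o(n)$.

If $Y_t$ and $Z_t$ were conditionally independent given $(X_{1:t},Y_{1:t-1})$, they would disagree with probability at least $b$. Pinsker's and Jensen's inequalities therefore give $\mathbb P(Y_t\ne Z_t)\ge b-\sqrt{I_t/2}$. Since $\liminf_t I_t=0$, this contradicts the choice of the joining.

We now thin the process to make its labels fair. Take i.i.d. uniform variables $\xi_t$ on $[0,1]$, independent of the joining. *Mark* time $t$ if $\xi_t\le q_t/p_t(Z_t)$. With $\mathcal G=\sigma(X_{\le0},Z_{<0},\xi_{<0})$, we have
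$$\mathbb P(0\text{ is marked},\ Z_0=z\mid\mathcal G)=q_0\qquad(z=0,1).\tag{4}$$

Condition on the event that $0$ is marked, which has probability $2\mathbb E q_0>0$. By Poincaré recurrence, the marked times form a two-sided sequence $(\tau_j)_{j\in\mathbb Z}$ with $\tau_0=0$. The first-return map preserves the conditional measure, so $(X_{\tau_j},Z_{\tau_j})_j$ is stationary. It is realizable because it is a subsequence of a realizable sequence.

Its inputs up to index $0$ and its labels before index $0$ are $\mathcal G$-measurable. By (4), under the conditional measure $Z_0$ is uniform and independent of $\mathcal G$. Hence the thinned process has fair labels, and $\mathcal F$ shatters it. ∎

### 3.3 Proof of Theorem 3

Let $\{f_1,f_2,\ldots\}$ be dense in $\mathcal F$. It has the same restrictions to finite sets as $\mathcal F$.

**Part (a).** Suppose $\mathcal F$ is universal Glivenko–Cantelli. The separable class of functions $(x,y)\mapsto\mathbf 1[f(x)\ne y]$ inherits property 2 of Lemma 7, and so has property 4. On a stationary process with fair labels, each $L_n(f_i)/n$ tends to $1/2$. By uniformity, so does $L_n(\mathcal F)/n$. Thus $\mathcal F$ shatters no stationary process, and Theorem 2 applies.

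Next let $\mathbb X$ be frequency-ergodic and satisfy Condition 1. Let $\phi(A)$ be the constant value of $\hat\mu_{\mathbb X}(A)$, and let $\mu=\sum_t2^{-t}\operatorname{Law}(X_t)$. The set function $\phi$ is monotone and subadditive, and it vanishes on $\mu$-null sets.

For each $\varepsilon>0$ there is $\delta>0$ such that $\mu(A)\le\delta$ implies $\phi(A)\le\varepsilon$. Otherwise, take $A_j$ with $\mu(A_j)\le2^{-j}$ and $\phi(A_j)>\varepsilon$. The sets $\bigcup_{j\ge k}A_j\setminus\limsup_j A_j$ then violate Condition 1.

Take the pairs $l_i\le u_i$ of Lemma 7 for this $\mu$ and $\delta$. Applying (1) to the finitely many $l_i$ gives, almost surely,
$$\limsup_n R_n(\hat f)\le\max_i\hat\mu_{\mathbb X}(l_i\ne u_i)\le\varepsilon .$$

Conversely, suppose property 3 of Lemma 7 fails. Push the uniform measure on $\{0,1\}^{\mathbb N}$ through a right inverse. This gives a law under which infinitely many members of $\mathcal F$ are independent fair bits. Almost surely, every labeling of an i.i.d. sample from this law is realizable. Independent fair responses then force $R_n\to1/2$.

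**Part (b), sufficiency.** Let $A_1,A_2,\ldots$ be the cells. Apply (1) to the finitely many functions that are constant on each of $A_1,\ldots,A_k$ and zero elsewhere. This gives $\limsup_n R_n(\hat f)\le\hat\mu_{\mathbb X}(\bigcup_{i>k}A_i)$ almost surely. The expectation of the right side tends to zero by Condition 1.

**Part (b), necessity.** We nest Littlestone trees inside one another. The process follows a random branch of each tree and then moves into a neighborhood of a random point of that branch.

*The nested trees.* Let $\Phi(x)=(f_i(x))_i$. Every member of $\mathcal F$ is constant on the fibers of $\Phi$. So, if no partition as in the theorem exists, $\Phi(\mathcal X)$ is uncountable and contains a Cantor set $K$.

The coordinate functions have infinite Littlestone dimension on every nonempty clopen $O\subseteq K$. To see this, note that every nonempty clopen set is split by some coordinate into two nonempty clopen sets. Hence the dual class, with points and functions interchanged, has infinite Littlestone dimension. By the theorem of Shelah and Hodges (see Alon et al., 2019, Theorem 3), infinite Littlestone dimension is equivalent to the existence of arbitrarily long sequences of functions $g_i$ and points $x_j$ with $g_i(x_j)=\mathbf 1[i\le j]$. That property is self-dual.

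Fix an integer $a\ge\max(2,1/\varepsilon)$, and put $N_k=a^k$ and $\Omega=\prod_{k\ge1}D_{N_k}$. We define nonempty clopen sets $O_{\omega_{1:k}}$ recursively, starting from $K$. In $O_{\omega_{1:k-1}}$, choose a tree of depth $N_k$ shattered by finitely many coordinates. For each node $v$, let $O_{\omega_{1:k-1},v}\subseteq O_{\omega_{1:k-1}}$ be a clopen neighborhood of its point, of diameter at most $2^{-k}$, on which those coordinates are constant.

Map $\omega\in\Omega$ to the unique point of $\bigcap_k O_{\omega_{1:k}}$, and then into $\mathcal X$ by a right inverse of $\Phi$. The resulting map $\chi:\Omega\to\mathcal X$ is universally measurable and has the following property.

> (∗) For each $\omega_{1:k-1}$ and $y\in\{0,1\}^{N_k}$, there is $f\in\mathcal F$ such that $f(\chi(\omega'))=y_j$ whenever $j\le N_k$ and $\omega'$ begins with $(\omega_{1:k-1},y_{1:j-1})$.

*The process.* Define a probability distribution on $D_N$ by
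$$w_N(v)=2^{-|v|}/N.$$
It is the law of a uniformly chosen node on a uniformly chosen branch. Let $\lambda=\bigotimes_k w_{N_k}$.

Independently for each $k$, draw $y^k$ uniformly from $\{0,1\}^{N_k}$ and an independent index $J_k$ uniformly from $\{1,\ldots,N_k\}$. Set $\zeta_k=y^k_{1:J_k-1}$, so that $\zeta=(\zeta_k)_k$ has law $\lambda$.

Divide time into consecutive blocks of lengths $N_1,N_2,\ldots$. In round $j$ of block $k$, the response is $y^k_j$ and the input is $\chi(\omega^{k,j})$. Here $\omega^{k,j}$ begins with $(\zeta_{1:k-1},y^k_{1:j-1})$, and its later coordinates are drawn afresh from the factors of $\lambda$.

This process has fair labels. By (∗), one member of $\mathcal F$ fits all of block $k$. At the time $n$ ending that block, $L_n(\mathcal F)\le n-N_k\le n/a$. Thus every rule has $\limsup_n R_n\ge1/2-1/a$ almost surely.

*Condition 1.* Fix a Borel $A\subseteq\mathcal X$ and let $A'=\chi^{-1}(A)$. Given all the $y^k$ and $J_k$, the inputs are independent. By Hoeffding's inequality and the Borel–Cantelli lemma, the frequency of $A$ in block $k$ almost surely differs by $o(1)$ from
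$$\frac1{N_k}\sum_{j=1}^{N_k}\lambda\big(A'\mid\omega_{1:k}=(\zeta_{1:k-1},y^k_{1:j-1})\big)=\mathbb P\big(\zeta\in A'\mid\zeta_{1:k-1},y^1,\ldots,y^k\big).$$
The conditioning $\sigma$-fields increase with $k$ and together determine $\zeta$. By Lévy's zero–one law, the right side tends to $\mathbf 1_{A'}(\zeta)$.

Hence only $o(N_k)$ rounds of block $k$ have $\mathbf 1_A(X_t)\ne\mathbf 1_{A'}(\zeta)$. Since the block lengths are geometric, only $o(n)$ of the first $n$ rounds do. So the frequency of $A$ converges almost surely, and $\mathbb E\,\hat\mu_{\mathbb X}(A)=\lambda(\chi^{-1}(A))$. This is a probability measure in $A$, so Condition 1 holds. ∎

### 3.4 Proof of Theorem 4

Call a Borel set $B$ *easy* if $\operatorname{Ldim}(\mathcal F|_B)<\infty$. Finite unions of easy sets are easy, because the Littlestone dimension equals the optimal mistake bound (Littlestone, 1988) and one can run a separate learner on each set.

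The upper bound needs a learner that succeeds on an easy set without knowing the set. The consistent-oracle algorithms of Assos et al. (2023) and Kozachinskiy and Steifer (2024) have this property. We give a non-quantitative version of the latter argument that avoids measurable selection.

**Lemma 9.** *For each $d\ge0$ there are $M_d<\infty$ and a deterministic rule $A_d$ making at most $M_d$ mistakes on any realizable sequence whose points lie in a set $B$ with $\operatorname{Ldim}(\mathcal F|_B)\le d$. Its prediction at time $t$ depends only on $y_{1:t-1}$ and $\mathcal F|_{x_{1:t}}$.*

*Proof.* Fix such a sequence of length $n$, and regard $\mathcal H=\mathcal F|_{x_{1:n}}$ as a class on $\{1,\ldots,n\}$. Let $\eta_s$ be the lexicographically first element of $\mathcal H$ beginning with $y_{1:s}$. For $t>s$, the bit $\eta_s(t)$ is determined by $y_{1:s}$ and $\mathcal F|_{x_{1:t}}$, so it is available in round $t$.

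For $k\ge0$ and $\varepsilon\in(0,1]$, we construct a procedure $\Pi(k,\varepsilon)$ whose number of mistakes is bounded in terms of $k$ and $\varepsilon$ alone. If it starts after round $s$ and halts after round $s'$, it outputs a distribution $W$ on $\eta_s,\ldots,\eta_{s'}$, stored by index, such that
$$G\subseteq\mathcal H,\ \ W(G)\ge\varepsilon\quad\Longrightarrow\quad\operatorname{Ldim}(G)\ge k .$$

The procedure $\Pi(0,\varepsilon)$ immediately outputs the point mass at $\eta_s$. The procedure $\Pi(k+1,\varepsilon)$ performs the following steps for $i=1,\ldots,r$, where $r=\lceil2/\varepsilon\rceil$.

1. Run $\Pi(k,\varepsilon/4)$ to obtain $W_i$.
2. Predict by $W_i$-weighted majority until a mistake occurs, at time $t_i$.
3. Let $\Gamma_i$ be $W_i$ conditioned on being wrong at $t_i$. Note that $\Gamma_i\le2W_i$.

It then outputs $W=r^{-1}\sum_i\Gamma_i$. Its number of mistakes is bounded by induction, whether or not it halts.

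If $W(G)\ge\varepsilon$, there are $i<i'$ with $\Gamma_i(G),\Gamma_{i'}(G)\ge\varepsilon/2$. The members of $G$ that are wrong at $t_i$ have $W_i$-mass at least $\varepsilon/4$. All vectors in the support of $W_{i'}$ are right at $t_i$, so the members of $G$ that are right at $t_i$ have $W_{i'}$-mass at least $\varepsilon/4$. Both parts have dimension at least $k$, and so $\operatorname{Ldim}(G)\ge k+1$.

Take $A_d=\Pi(d+1,1)$, which cannot halt on the sequences in the lemma. On other sequences, let it predict $0$ once it has halted or the history has become unrealizable. ∎

The lower bound needs a random shattered tree whose typical node has a prescribed law. For a measure $\gamma$ on $\mathcal X^{D_N}$ with marginals $\gamma_v$, write $\bar\gamma=\sum_v w_N(v)\gamma_v$. The measures $\gamma$ and $\bar\gamma$ have the same total mass.

**Lemma 10.** *Let $\nu$ be a probability measure that vanishes on all easy sets. For each $N$ there is a probability measure $\gamma$ on shattered trees of depth $N$ with $\bar\gamma=\nu$.*

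*Proof.* The set $T$ of such trees is analytic. Successively choose measures $\gamma^1,\gamma^2,\ldots$ concentrated on $T$, subject to
$$\bar\gamma^i\le\nu-\sum_{j<i}\bar\gamma^j,$$
each with at least half the supremum of the admissible masses. The chosen masses are summable, so these suprema tend to zero.

Suppose the remainder $\nu'=\nu-\sum_i\bar\gamma^i$ is nonzero. The complement of any $\nu'$-null Borel set has positive $\nu$-measure, so it contains a shattered tree of depth $N$. Lemma 8 then gives a nonzero measure on $T$ with all marginals at most $\nu'$. This measure was admissible at every step, a contradiction. Hence $\gamma=\sum_i\gamma^i$ is as required. ∎

We can now prove the theorem.

**Lower bounds.** Write $\kappa=\kappa(\mu)$. If $\kappa=0$, the lower bound in (a) follows by labeling an i.i.d. process with a fixed $f\in\mathcal F$. So suppose $\kappa>0$. Take increasing easy sets $B_k$ with $\mu(B_k)\to1-\kappa$, and let $\nu$ be $\mu$ conditioned on the complement of $\bigcup_k B_k$. If an easy set had positive $\nu$-measure, its union with a large $B_k$ would contradict the definition of $\kappa$. So Lemma 10 applies to $\nu$.

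Generate a block of $N$ examples by drawing a tree from $\gamma$ and following an independent uniform branch. Concatenate independent blocks, and start at a uniformly random position of the first. The resulting process is stationary, has fair labels, and has input marginal $\nu$. With probability at least $1-n/N$, its first $n$ examples lie in one block and are realizable. Hence every rule has
$$\mathbb E R_n\ge\frac12-\frac nN.\tag{5}$$

Use this process with probability $\kappa$. Otherwise, use i.i.d. inputs from $\mu(\,\cdot\mid\bigcup_k B_k)$ labeled by a fixed $f\in\mathcal F$, for which $R_n\ge0$. The mixture is stationary with marginal $\mu$. Letting $N\to\infty$ gives $\rho_n(g,\mu)\ge\kappa/2$ for all $n$ and $g$.

For the converse in (b), concatenate independent initial segments of the process in (5). Give segment $k$ length $\ell_k=k!$ and parameter $N=k\ell_k$. The labels are fair. Segment $k$ is realizable with probability at least $1-1/k$, and it occupies a fraction $1-o(1)$ of the time up to its end. So $\limsup_n\mathbb E R_n=1/2$ for every rule. All inputs have law $\nu$, so the expected number of disjoint sets $A_i$ visited by time $n$ is at most $\sum_i\min(1,n\nu(A_i))=o(n)$.

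**The rule.** We adapt the experts of Ben-David, Pál, and Shalev-Shwartz (2009). An expert is indexed by $d\ge0$, a set $C\in\mathcal A$, and finite sets $S,J\subseteq\mathbb N$. In round $t$ it follows the first applicable instruction.

1. If $x_t\in C$, forecast $1/2$.
2. If $x_t$ has appeared before, repeat the earlier forecast.
3. If $t\in S$, forecast $\mathbf 1[t\in J]$.
4. Pass $x_t$ to $A_d$, and flip its prediction if $t\in J$. Forecast the resulting bit and return it to $A_d$ as the label.

Give this expert weight $2^{-d-1}\pi_0(C)\pi_1(S)\pi_1(J)$. Here $\pi_0$ is any positive probability distribution on $\mathcal A$, and $\pi_1$ is the probability distribution
$$\pi_1(S)=\sum_{n\ge1:\ S\subseteq\{1,\ldots,n\}}\Big[n(n+1)^2\binom n{|S|}\Big]^{-1}.$$
Let $\hat g$ be obtained from these experts by Lemma 6.

Let $h$ be the binary entropy function on $[0,1/2]$, extended by $\ln2$ to larger arguments. It is concave and nondecreasing. For $S\subseteq\{1,\ldots,n\}$ we have $\ln(1/\pi_1(S))\le3\ln(n+1)+nh(|S|/n)$.

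Fix a data sequence, a set $B$ with $\operatorname{Ldim}(\mathcal F|_B)\le d$, a set $C\in\mathcal A$, and a function $f$ attaining $L_n(\mathcal F)$. Let $m_n$ be the number of distinct points of $x_{1:n}$ outside $B\cup C$, and let $S$ be the set of their first occurrence times. Let $J$ consist of

- the times in $S$ at which $f(x_t)=1$, and
- the mistake times of $A_d$ on the first occurrences of points in $B\setminus C$ up to time $n$, labeled by $f$.

Then $|S|,|J|\le m_n+M_d$, and the corresponding expert agrees with $f$ outside $C$ up to time $n$. Lemma 6 gives, for each $j\ge1$,
$$\frac{\bar L_n(\hat g)-L_n(\mathcal F)}n\le\frac{|\{t\le n:x_t\in C\}|}{2n}+2j\,h\Big(\frac{m_n+M_d}n\Big)+\frac{jd}n+\frac1j+o(1),\tag{6}$$
where the $o(1)$ term depends only on $n$, $j$, and $C$.

**Upper bound in (a).** If every $X_t$ has law $\mu$, then $\mathbb E m_n\le n\mu(B^c\setminus C)$. By (6) and Jensen's inequality, for every easy $B$,
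$$\limsup_n\rho_n(\hat g,\mu)\le\frac{\mu(C)}2+2j\,h\big(\mu(B^c\setminus C)\big)+\frac1j .$$
Let $C$ approach $B^c$ in $\mu$-measure, then let $j\to\infty$, and finally take the infimum over $B$. The result is $\kappa(\mu)/2$.

**Upper bound in (b).** Given $\mathbb X$, put $\mu=\sum_t2^{-t}\operatorname{Law}(X_t)$. Since $\kappa(\mu)=0$, there are easy sets $\emptyset=B_0\subseteq B_1\subseteq\cdots$ whose union almost surely contains all the inputs. Let $d_k=\operatorname{Ldim}(\mathcal F|_{B_k})$. Choose a nondecreasing sequence $k_n\to\infty$ slowly enough that $d_{k_n}+M_{d_{k_n}}=o(n)$.

Let $T_k=\max\{n:k_n<k\}$, with $\max\emptyset=0$. Choose $i(k)$ so that, with probability at least $1-2^{-k}$, the partition $\mathcal P_{i(k)}$ separates all distinct points of $X_{1:T_k}$. Almost surely, this separation holds for all large $k$. Splitting each $B_k\setminus B_{k-1}$ by $\mathcal P_{i(k)}$ produces a fixed countable family of disjoint Borel sets.

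Any point of $X_{1:n}$ outside $B_{k_n}$ lies in some $B_k\setminus B_{k-1}$ with $k>k_n$, and then $n\le T_k$. So, almost surely for all large $n$, distinct such points lie in distinct members of the family. Their number $m_n$ is therefore $o(n)$ almost surely under Condition 2, and $o(n)$ in probability under its weak form.

Apply (6) with $C=\emptyset$, $B=B_{k_n}$, and $d=d_{k_n}$. Let $n\to\infty$ and then $j\to\infty$. This proves both consistency claims, using bounded convergence for the claim in mean. ∎

### 3.5 Proof of Proposition 5

**Part (a).** Let $\mathcal X=\Theta$ be the Polish space of binary sequences that are not eventually periodic. Let $\sigma$ delete the first symbol, and let $1x$ denote $x$ with a $1$ prepended. Define
$$f_\theta(x)=\mathbf 1\big[1x\in\{\theta,\sigma\theta,\sigma^2\theta,\ldots\}\big].$$
If some $f_\theta$ equals $1$ at both $x$ and $x'$, then, possibly after interchanging them, $1x'$ is an iterated shift of $1x$. Every member of the class that equals $1$ at $x$ then equals $1$ at $x'$. So no pair of points is shattered.

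Let $(Y_t)_{t\in\mathbb Z}$ be independent fair bits, and put $X_t=(Y_{t-1},Y_{t-2},\ldots)$. This process is stationary and has fair labels. Almost surely, the $X_t$ are distinct points of $\mathcal X$. Since $\sigma X_s=X_{s-1}$, the equation $1X_t=X_s$ holds exactly when $s=t+1$ and $Y_t=1$. Hence $f_{X_{n+1}}(X_t)=Y_t$ for all $t\le n$, so the process is realizable.

**Part (b).** For a map $\psi$ from finite binary strings to bits, put $\Psi(v)=(\psi(v_{1:j}))_{j\ge1}$. Let $\mathcal F_\psi$ consist of the functions
$$f_\theta(v,u)=\mathbf 1[u\oplus\Psi(v)=\theta],\qquad\theta\in\{0,1\}^{\mathbb N}.$$
These are indicators of disjoint sets, so the class has Littlestone dimension one.

Draw $\theta,V_1,V_2,\ldots$ and bits $Y_1,Y_2,\ldots$ independently and uniformly. If $Y_t=1$, put $\theta^t=\theta$. If $Y_t=0$, obtain $\theta^t$ from $\theta$ by resampling all coordinates from the $t$-th onward. Let $X_t=(V_t,\theta^t\oplus\Psi(V_t))$. Almost surely, $Y_t=f_\theta(X_t)$ for every $t$.

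Fix $\psi$ and a Borel set $A$, and let $\alpha(\theta)=\mathbb P((V_1,\theta\oplus\Psi(V_1))\in A\mid\theta)$. Given $\theta$, the inputs are independent, and almost surely
$$\mathbb P(X_t\in A\mid\theta)=\tfrac12\alpha(\theta)+\tfrac12\mathbb E[\alpha(\theta)\mid\theta_{1:t-1}]\longrightarrow\alpha(\theta).$$
Thus $\mathbb E\,\hat\mu_{\mathbb X}(A)=\mathbb E\,\alpha(\theta)$. This is a probability measure in $A$, so Condition 1 holds.

Now choose the values of $\psi$ as independent fair bits. With probability at least $1-t2^{-t}$, the length-$t$ prefix of $V_t$ differs from those of all earlier $V_s$. On that event, the coordinates of $\theta^t$ from the $t$-th onward are masked by fresh bits, so $Y_t$ is independent of $(X_{1:t},Y_{1:t-1})$. Any given rule therefore errs at time $t$ with probability at least $\frac12(1-t2^{-t})$. By Fatou's lemma and Fubini's theorem, some fixed $\psi$ gives $\mathbb E\limsup_n R_n\ge1/2$. ∎

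## 4 Open Problems

We have treated only binary labels. It would be natural to extend the results to the bounded separable metric losses of Hanneke (2022), presumably with a scale-sensitive dimension in the definition of $\kappa$.

For binary labels, one case remains. Theorem 4 characterizes consistency in mean for all classes, and shows that $\kappa\equiv0$ suffices for almost sure consistency under Condition 1. By Theorem 3(b), it is also necessary when the class is separable, since finite unions of cells are easy. We have not proved necessity for non-separable classes, because the process in the converse of Theorem 4(b) need not satisfy Condition 1.

**Open Problem 1.** Which non-separable classes $\mathcal F$ admit a rule that is $\mathcal F$-consistent under every process satisfying Condition 1?
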